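\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newcommand{\res}{\mathop{\rm res}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bzero}{\boldsymbol{0}}
\newtheorem{proposition}{Proposition}

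\begin{document}

\title{Copositivity Screening of Random Matrices:\\
Collapse of the Pareto Spectrum and the Law of the Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational index $\mu(\bM)$ of a symmetric matrix is the minimum of $\bx^t\bM\bx$ over nonnegative unit vectors. Keys, Zhou, and Lange estimate it by a proximal distance algorithm and use the estimate to screen random matrices for copositivity. A descent method promises only a stationary point, and the stationary values form the Pareto spectrum of $\bM$. We ask which numbers such a screen can return. A matrix of order $n$ from the Gaussian orthogonal ensemble has $n$ stationary points on average, and their mean distribution fills the interval $[-\sqrt{2n},\sqrt{2n}]$. We prove that nevertheless, with probability $1-O(1/n)$, its entire Pareto spectrum lies within $O(n^{-1/2}\log n)$ of the index. The conclusion extends to approximately stationary points. As a result, the proximal distance algorithm attains this accuracy in polynomially many iterations from every starting point. We also determine the law of the index. For an arbitrary symmetric matrix with randomly flipped signs, the index is distributed like the least eigenvalue of a random half-sized principal submatrix, up to an error controlled by one eigenvalue spacing. In particular, $\mu(\bM)+\sqrt{2n}$ is asymptotically normal with mean $0$ and variance $\frac12$ for Wigner matrices with symmetrically distributed entries and four finite moments.

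\medskip\noindent
\textit{Math Subject Classifications:} 90C26, 60B20, 15B48, 65K05
\end{abstract}

\section{Introduction}

When a local method is tested on a large nonconvex problem, the true optimum is usually unknown, and the reported value is hard to judge. The current paper studies a test problem for which this difficulty can be removed. Let $S=\{\bx\in\R^n:\bx\ge\bzero,\ \|\bx\|=1\}$. A symmetric matrix $\bM$ is copositive precisely when its variational index
\begin{eqnarray*}
\mu(\bM) &=& \min_{\bx\in S}\,\bx^t\bM\bx
\end{eqnarray*}
is nonnegative \cite{hiriart}. Deciding this is co-NP-complete \cite{murty}. With the sign of $\bM$ reversed, computing the index is known as nonnegative principal components analysis.

Keys, Zhou, and Lange \cite{keys} estimate the index by the proximal distance updates
\begin{eqnarray}
\by_k \;\in\; P_S(\bx_k), \qquad \bx_{k+1} &=& \rho_k(\bM+\rho_k\bI)^{-1}\by_k, \label{update}
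\end{eqnarray}
where $P_S$ denotes projection onto $S$ and $\rho_k$ is a penalty constant. On random symmetric matrices they quickly obtain negative values, which suffice to refute copositivity. Their convergence theory, like its extension in \cite{landeros}, leads only to stationary points. The stationary values of $\bx^t\bM\bx$ on $S$ are called Pareto eigenvalues \cite{seeger}. The index is the least of them, and there can be exponentially many others. One is therefore led to ask which numbers the screen can return on a random matrix, and how they are distributed.

The closest precedent is the work of Montanari and Richard \cite{montanari}. For the Gaussian orthogonal ensemble (GOE) they prove that $\mu(\bM)/\sqrt n\to-\sqrt2$. They also show that a message passing algorithm, run from a prescribed starting point, attains any fixed relative accuracy as $n\to\infty$. Their analysis depends on a memory term that iterations such as (\ref{update}) lack. Bandeira, Kunisky, and Wein \cite{bandeira} prove that the natural semidefinite relaxation asymptotically does no better than the spectral bound $-2\sqrt n$, and they give evidence that no efficient certificate does. If the simplex replaces $S$, then the problem changes character and has very sparse solutions \cite{chen,chenpittel}. For several Gaussian landscapes on spheres, a strong external field is known to eliminate nonextremal stationary points \cite{fyodorov} and even their approximate counterparts \cite{huang}. There the simplification is detected by expected counts. In our problem the expected count predicts stationary points over a whole interval of levels, and the prediction is wrong.

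We prove four things: a) a two-sided comparison, valid for every symmetric matrix, between the index under random sign changes and an ordinary eigenvalue, b) a central limit theorem for the index of a Wigner matrix, c) the collapse of all Pareto eigenvalues of a GOE matrix into an interval of length $O(n^{-1/2}\log n)$, and d) a polynomial iteration bound for reaching this interval by the updates (\ref{update}) from any start. The relative error in c) and d) is $O(n^{-1}\log n)$, far below the random fluctuation of the index itself. To our knowledge these results are new.

Several of our tools are borrowed. Averaging over sign changes goes back to Wendel \cite{wendel} and is familiar in the analysis of the simplex method \cite{adlermegiddo}. Proposition \ref{cut} is a relative of Warren's bound on connected components \cite{warren} and of the reverse Sauer inequality \cite{bollobas}. Subag \cite{subag} studies a Gaussian landscape on the bands around a conditioned critical point, and Celentano, Fan, and Mei \cite{celentano} combine such conditioning with the Sudakov--Fernique inequality.

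Section \ref{sec:derivation} derives the link between orthants and principal submatrices and lists the Gaussian facts we need. Section \ref{sec:general} treats the distribution of the index. Section \ref{sec:gaussian} proves the collapse, and Section \ref{sec:convergence} applies it to the proximal distance algorithm. Section \ref{sec:examples} contains examples, and Section \ref{sec:discussion} describes what remains open.

\section{Derivation}
\label{sec:derivation}

Write a vector as $\bz=\bz_+-\bz_-$, with nonnegative parts $\bz_\pm$ of disjoint support. For $\bx\in S$ define the residual
\begin{eqnarray*}
\res(\bx) &=& \min\big\{\|\bM\bx-\lambda\bx-\bw\| : \lambda\in\R,\ \bw\ge\bzero,\ \bw^t\bx=0\big\}.
\end{eqnarray*}
The best $\lambda$ is $\bx^t\bM\bx$, and any admissible $\bw$ vanishes on the support of $\bx$. The point $\bx$ is \emph{stationary} if $\res(\bx)=0$. This is the Karush--Kuhn--Tucker condition, and $\lambda$ is then a Pareto eigenvalue.

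For $H\subset\{1,\ldots,n\}$, let $\bM_H$ be the corresponding principal submatrix, and let $\R^H$ be the space of vectors supported on $H$. A \emph{random half} is a set $H$ chosen uniformly from all $2^n$ subsets, independently of $\bM$. Its size $K$ is binomial with mean $n/2$ and variance $n/4$. We denote the eigenvalues of $\bM_H$ by $\Lambda_1\le\Lambda_2\le\cdots$ and put $\Lambda_j=+\infty$ for $j>K$. A \emph{random signing} of $\bM$ is $\bD\bM\bD$, where $\bD$ is chosen uniformly from the diagonal matrices with diagonal entries $\pm1$. A GOE matrix has independent centered normal entries on and above the diagonal, with variance $2$ on it and variance $1$ above it. Random signing preserves its law.

The expected Pareto spectrum of a GOE matrix is easy to find. Almost surely every $\bM_H$ has simple eigenvalues, and each of its unit eigenvectors $\bv\in\R^H$ satisfies $v_i\ne0$ for $i\in H$ and $(\bM\bv)_i\ne0$ for $i\notin H$. Exactly one $\bD$ makes $\bD\bv$ a stationary point for $\bD\bM\bD$. Its diagonal carries the signs of $\bv$ on $H$ and of $\bM\bv$ off $H$. Every stationary point of every signing arises in this way, and each eigenvalue has two unit eigenvectors. Hence, for a Borel set $A\subset\R$,
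\begin{eqnarray}
\E\,\#\{\text{stationary points with value in } A\} &=& 2\,\E\,\#\{j:\Lambda_j\in A\}. \label{mean}
\end{eqnarray}
The expected total is $2\,\E K=n$. By Wigner's theorem, the mean distribution of the values is asymptotically a semicircle of radius $\sqrt{2n}$. Section \ref{sec:gaussian} shows how poorly formula (\ref{mean}) describes a typical matrix.

We will invoke the following published results. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.
\begin{description}
\item[G1)] An $L$-Lipschitz function of a standard normal vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2L^2)}$. The same is true with the median in place of the mean \cite{boucheron}. The index and each ordered eigenvalue of a GOE matrix $\bW$ are $\sqrt2$-Lipschitz in this sense. Since $\E\lambda_{\max}(\bW)\le2\sqrt n$, the spectral norm satisfies $\Pr(\|\bW\|>3\sqrt n)\le2e^{-n/4}$.
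\item[G2)] If two continuous Gaussian processes on a compact set have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected maximum of the first is no larger than that of the second. This is the Sudakov--Fernique inequality \cite{adlertaylor}.
\item[G3)] A GOE matrix of order $k$ has $d$ or more eigenvalues in a given interval of length $\ell$ with probability at most $(C\ell\sqrt k)^d/d!$ \cite{aizenman}.
\item[G4)] The largest spacing between consecutive eigenvalues of a GOE matrix of order $k$ tends to $0$ in probability as $k\to\infty$. This is a weak consequence of eigenvalue rigidity \cite{erdos}.
\end{description}

\section{Distribution of the Index: General Case}
\label{sec:general}

Our first result trades a sign constraint of random direction for an equality constraint imposed half of the time. Let $b(X)$ be the number of connected components of a set $X$. It is finite for semialgebraic sets \cite{bochnak}. Let $e(X)$ equal $1$ when $X$ is empty and $0$ otherwise.

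\begin{proposition} \label{cut}
If $X\subset\R^n$ is compact and semialgebraic, and $\varphi$ is either $b$ or $e$, then
\begin{eqnarray*}
\sum_{\bD}\varphi(X\cap\bD\R^n_+) &\le& \sum_H\varphi(X\cap\R^H).
\end{eqnarray*}
\end{proposition}
\noindent{\bf Proof:} We first check that compact semialgebraic sets $A$ and $B$ satisfy
\begin{eqnarray}
\varphi(A)+\varphi(B) &\le& \varphi(A\cup B)+\varphi(A\cap B). \label{twosets}
\end{eqnarray}
For $\varphi=e$ this is clear. For $\varphi=b$, form a graph with one vertex for each component of $A$ and one for each component of $B$. Each component of $A\cap B$ supplies an edge joining the two components that contain it. Distinct components of the graph yield disjoint nonempty compact sets, and these cover $A\cup B$. Since the number of components of a graph is at least its number of vertices minus its number of edges, inequality (\ref{twosets}) follows.

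Now apply (\ref{twosets}) with $A=Y\cap\{x_i\ge0\}$ and $B=Y\cap\{x_i\le0\}$, where $Y$ is the intersection of $X$ with the conditions imposed on the other coordinates. It shows that replacing the alternatives $x_i\ge0$ and $x_i\le0$ by the alternatives $x_i$ free and $x_i=0$ cannot decrease the sum. Make this replacement for $i=1,\ldots,n$ in turn. \qed

\begin{proposition} \label{compare}
For every symmetric matrix $\bM$ and every real $t$, a random signing and a random half satisfy
\begin{eqnarray}
0 \;\le\; \Pr[\mu(\bD\bM\bD)\le t]-\Pr(\Lambda_1\le t) &\le& \Pr(\Lambda_1\le t<\Lambda_2). \label{sandwich}
\end{eqnarray}
In particular, if $N$ principal submatrices of $\bM$ have a negative eigenvalue, then $\bD\bM\bD$ fails to be copositive for at least $N$ and at most $2N$ choices of $\bD$.
\end{proposition}
\noindent{\bf Proof:} Take $X=\{\bx:\|\bx\|=1,\ \bx^t\bM\bx\le t\}$. Then $X\cap\bD\R^n_+$ is nonempty exactly when $\mu(\bD\bM\bD)\le t$, and $X\cap\R^H$ is nonempty exactly when $\Lambda_1\le t$. Proposition \ref{cut} with $\varphi=e$ gives the left inequality.

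Let $V\subset\R^H$ be spanned by the eigenvectors of $\bM_H$ with eigenvalues at most $t$. Split $\bx\in X\cap\R^H$ as $\bx'+\bx''$ with $\bx'\in V$ and $\bx''\perp V$. Necessarily $\bx'\ne\bzero$. Shrinking $\bx''$ to $\bzero$ and renormalizing preserves the inequality $\bx^t(\bM-t\bI)\bx\le0$. Thus $X\cap\R^H$ deformation retracts onto the unit sphere of $V$. It has $0$, $2$, or $1$ components according as $\dim V$ is $0$, $1$, or larger. Proposition \ref{cut} with $\varphi=b$ now gives
\begin{eqnarray*}
\Pr[\mu(\bD\bM\bD)\le t] \;\le\; \E\,b(X\cap\bD\R^n_+) &\le& \Pr(\Lambda_1\le t)+\Pr(\Lambda_1\le t<\Lambda_2).
\end{eqnarray*}
The last assertion follows by letting $t$ increase to $0$. \qed

\medskip
No genericity is assumed here. If $\bM$ is random and signing preserves its law, then averaging (\ref{sandwich}) over $\bM$ gives the same inequalities for $\mu(\bM)$. Whenever the spacing $\Lambda_2-\Lambda_1$ is small compared with the fluctuation of $\Lambda_1$, the index inherits the limit law of $\Lambda_1$.

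\begin{proposition} \label{clt}
Let the entries of $\bM$ on and above the diagonal be independent. Suppose the off-diagonal entries share a fixed law that is symmetric about $0$, with variance $1$ and finite fourth moment. Suppose the diagonal entries share a fixed law with mean $0$ and finite variance. Then $\mu(\bM)+\sqrt{2n}$ converges in distribution to $N(0,\frac12)$.
\end{proposition}
\noindent{\bf Proof:} Lee and Yin \cite{lee} prove that any fixed number of extreme eigenvalues of such a matrix have the same joint limit law as in the GOE. In particular, at order $k$ the two least eigenvalues are $-2\sqrt k+O_P(k^{-1/6})$. Given $K=k$, the matrix $\bM_H$ belongs to the same ensemble at order $k$. Therefore, for $j=1,2$,
\begin{eqnarray*}
\Lambda_j+\sqrt{2n} \;=\; \sqrt{2n}-2\sqrt K+o_P(1) &=& -\sqrt{2/n}\,(K-n/2)+o_P(1).
\end{eqnarray*}
Both variables converge in distribution to $N(0,\frac12)$. At $t=-\sqrt{2n}+s$, the right side of (\ref{sandwich}) equals $\Pr(\Lambda_1\le t)-\Pr(\Lambda_2\le t)$ and tends to $0$. \qed

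\section{Stationary Points: Gaussian Case}
\label{sec:gaussian}

In this section it is convenient to maximize the quadratic form of $\bW=-\bM$. The plan is to describe the landscape as seen from a stationary point. Such a point resembles the normalized positive part of a standard normal vector $\bxi$, and its multiplier resembles $\bxi_-$. On the orthogonal complement of the point, the matrix resembles an independent GOE matrix. The next proposition bounds what can be gained in this model by moving away through an angle $\theta$. Its essential feature is the negative quartic term.

\begin{proposition} \label{band}
Let $\bxi$ be standard normal in $\R^n$, let $\bG$ be an independent GOE matrix, and put $\bu=\bxi_+/\|\bxi_+\|$. For $\by\in S$ write $q=\bu^t\by$, $r=\sqrt{1-q^2}$, and $\by_\perp=\by-q\bu$. Suppose $n\ge C$ and $\sqrt{\log n}\le s\le c\sqrt n$. With probability at least $1-Ce^{-s^2}$, we have $\bxi_+\ne\bzero$, $\|\bG\|\le3\sqrt n$, and
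\begin{eqnarray}
\by_\perp^t\bG\by_\perp-2q\,\bxi_-^t\by &\le& r^2(\sqrt{2n}+Cs)-\frac{\sqrt n}{400}\,r^4+\frac{C}{\sqrt n} \label{bandbound}
\end{eqnarray}
for all $\by\in S$.
\end{proposition}
\noindent{\bf Proof:} Fix $\theta\in(0,\pi/2]$, and set $q=\cos\theta$, $r=\sin\theta$, and $N=\|\bxi_+\|$. Condition on $\bxi$, and let $\Phi$ be the maximum of the left side of (\ref{bandbound}) over $S_\theta=\{\by\in S:\bu^t\by=q\}$. If $S_\theta$ is empty, there is nothing to prove at this angle. For $\by,\bz\in S_\theta$,
\begin{eqnarray*}
\E(\by_\perp^t\bG\by_\perp-\bz_\perp^t\bG\bz_\perp)^2 \;=\; 4[r^4-(\by_\perp^t\bz_\perp)^2] &\le& 4r^2\|\by-\bz\|^2.
\end{eqnarray*}
If $\bg$ is a new standard normal vector, then G2 gives
$\E_{\bG}\Phi\le\E_{\bg}\max_{\by\in S_\theta}2(r\bg-q\bxi_-)^t\by$. Put
\begin{eqnarray*}
\kappa=\frac r{20},\qquad a=q-\kappa,\qquad \tau=1-\kappa,\qquad \bh=a\bxi_+-q\bxi_-+r\bg.
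\end{eqnarray*}
Because $\bxi_+^t\by=qN$ and $\bh^t\by\le\|\bh_+\|$ on $S_\theta$,
\begin{eqnarray}
2(r\bg-q\bxi_-)^t\by \;=\; 2\bh^t\by-2aqN &\le& \tau N+\frac{\|\bh_+\|^2}{\tau N}-2aqN. \label{dual}
\end{eqnarray}
The function $\psi(t)=\E(g_1-t)_+^2$ is convex and decreasing and satisfies $\psi(t)+\psi(-t)=1+t^2$. It follows that
\begin{eqnarray*}
\E_{\bg}\|\bh_+\|^2 \;=\; a^2N^2+r^2\sum_{i=1}^nY_i, \qquad
Y_i &=& \begin{cases}1-\psi(a\xi_i/r) & \xi_i>0\\ \psi(q|\xi_i|/r) & \xi_i\le0.\end{cases}
\end{eqnarray*}
The $Y_i$ are independent and identically distributed. Since $a/r\ge-\frac1{20}$, they obey $|Y_i|\le1+\xi_i^2$.

To bound their mean, introduce the convex function $\phi(t)=\E\psi(t|\xi_1|)$. Polar coordinates for the pair $(g_1,|\xi_1|)$ give
\begin{eqnarray*}
-\phi'(\cot\theta) &=& \frac4\pi\int_0^\theta\sin\alpha\,(\cos\alpha-\cot\theta\sin\alpha)\,d\alpha
\;=\; \frac2\pi(1-\theta\cot\theta) \;\ge\; \frac{2\theta^2}{3\pi} \;\ge\; \frac{r^2}5.
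\end{eqnarray*}
Convexity therefore implies
\begin{eqnarray*}
2\,\E Y_1 \;=\; 1+\phi(\cot\theta)-\phi\Big(\cot\theta-\frac1{20}\Big) &\le& 1-\frac{r^2}{100}.
\end{eqnarray*}
By Bernstein's inequality for subexponential summands, both $\sum_iY_i$ and $N^2$ lie within $Cs\sqrt n$ of their means, except with probability $Ce^{-2s^2}$. The constants do not depend on $\theta$. Since $\E N^2=n/2$, outside the exceptional event we have
\begin{eqnarray*}
\frac{\sqrt n}2\;\le\; N\;\le\;\sqrt{\frac n2}+Cs \qquad\text{and}\qquad \frac1{N^2}\sum_iY_i &\le& 1-\frac{r^2}{100}+\frac{Cs}{\sqrt n}.
\end{eqnarray*}
Note also that $(a-q\tau)^2=\kappa^2(1-q)^2\le\kappa^2r^2$, that $1+\tau^2=2\tau+\kappa^2$, and that $2\kappa^2=r^2/200$. Taking expectations in (\ref{dual}) now yields
\begin{eqnarray*}
\E_{\bG}\Phi &\le& \frac N\tau\Big[(a-q\tau)^2+r^2\tau^2+\frac{r^2}{N^2}\sum_iY_i\Big] \\
&\le& \frac{Nr^2}\tau\Big[2\tau-\frac{r^2}{200}+\frac{Cs}{\sqrt n}\Big]
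\;\le\; r^2(\sqrt{2n}+Cs)-\frac{\sqrt n}{400}\,r^4.
\end{eqnarray*}
The maximum $\Phi$ is $\sqrt2\,r^2$-Lipschitz in the standard normal variables defining $\bG$. According to G1, it exceeds its conditional mean by $3sr^2$ with probability at most $e^{-2s^2}$.

Take a union bound over the $n\le e^{s^2}$ angles $j\pi/(2n)$ with $1\le j\le n$. The angle $0$ is trivial because $\bxi_-^t\bu=0$. At a further cost of $Ce^{-cn}$ in probability, assume that $\|\bG\|\le3\sqrt n$ and $\|\bxi\|\le2\sqrt n$. Both sides of (\ref{bandbound}) are then $C\sqrt n$-Lipschitz in $\by$. The great circle arc from any $\by\in S$ to $\bu$ stays in $S$ and reaches one of the selected angles within distance $\pi/(2n)$. This accounts for the last term of (\ref{bandbound}). \qed

\medskip
We can now prove our main result. It covers saddle points as well as local minima.

\begin{proposition} \label{collapse}
Let $\bM$ be a GOE matrix of order $n\ge C$, and let $n^{-1}\log n\le\delta\le c$. With probability at least $1-Ce^{-\delta n}$, we have $\|\bM\|\le3\sqrt n$, and every $\bx\in S$ with $\res(\bx)\le\delta^6\sqrt n$ satisfies
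\begin{eqnarray}
\bx^t\bM\bx \;\le\; \mu(\bM)+C\delta\sqrt n \qquad\text{and}\qquad \|\bx-\by\| &\le& C\delta^{1/4} \label{conclusion}
\end{eqnarray}
for every global minimum point $\by$. In particular, with probability $1-O(1/n)$ all Pareto eigenvalues lie in the interval $[\mu(\bM),\,\mu(\bM)+Cn^{-1/2}\log n]$.
\end{proposition}
\noindent{\bf Proof:} Put $\bW=-\bM$ and $\bar\mu=\max_{\by\in S}\by^t\bW\by=-\mu(\bM)$. Set
\begin{eqnarray*}
\eta=\delta^{3/2},\qquad \omega=\delta^4,\qquad s=A\sqrt{\delta n},
\end{eqnarray*}
where the absolute constant $A\ge1$ is chosen in step e). The upper limit on $\delta$ is chosen after $A$. Proposition \ref{clt} shows that the median of $\bar\mu$ is $\sqrt{2n}+o(1)$. In view of G1, the conditions
\begin{eqnarray}
\|\bW\|\;\le\;3\sqrt n \qquad\text{and}\qquad \bar\mu &\ge& \sqrt{2n}-3s \label{good}
\end{eqnarray}
fail with probability at most $Ce^{-\delta n}$.

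\medskip\noindent
\emph{a) A net of approximate eigenvectors.} Draw a random half $H$. If it is nonempty, write $\bW_H=\bO\bL\bO^t$, with the ordered eigenvalues on the diagonal of $\bL$ and with random signs on the columns of $\bO$. Given $H$, the matrix $\bO$ is Haar distributed and independent of $\bL$. Consider the windows $[(2j-2)\omega\sqrt n,\,(2j+2)\omega\sqrt n]$ for integers $|j|\le2/\omega$. If a window contains $d\ge1$ eigenvalues, select an $\eta$-net with at most $(3/\eta)^d$ points on the unit sphere of the corresponding $d$ coordinates of $\R^K$. Let $\mathcal N$ be the union of these nets, together with one fixed unit vector to make it nonempty. It depends only on $\bL$. By G3, the count $d$ for each window satisfies
\begin{eqnarray*}
\E(3/\eta)^{2d} \;\le\; \sum_{j\ge0}\Big(\frac9{\eta^2}\Big)^j\frac{(C\omega n)^j}{j!} &\le& e^{C\delta n}.
\end{eqnarray*}
There are at most $5/\omega\le5n^4\le5e^{4\delta n}$ windows, so
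\begin{eqnarray}
\E|\mathcal N|^2 &\le& e^{C\delta n}. \label{netsize}
\end{eqnarray}

\medskip\noindent
\emph{b) A coupling.} Choose $\bp$ uniformly from $\mathcal N$, and put $\bv=\bO\bp\in\R^H$. Given $H$, draw an independent chi variable $R$ with $K$ degrees of freedom. Let $\bz'$ agree with $-\bW\bv$ off $H$ and vanish on $H$, and put $\bz=R\bv+\bz'$. Given $(H,\bL,\bp)$, the vector $\bv$ is uniform on the unit sphere of $\R^H$. Consequently, $\bz$ is standard normal and independent of $(H,\bL,\bp)$.

Let $\gamma$ be the largest spacing between consecutive eigenvalues in $\bL$, with $\gamma=0$ when $K=1$. We construct a GOE matrix $\bG$ of order $n$, independent of $(H,\bz)$, such that
\begin{eqnarray}
\bw^t\bW\bw &\le& \bw^t\bG\bw+\gamma\|\bw\|^2 \qquad\text{for all } \bw\perp\bv. \label{coupling}
\end{eqnarray}
Decompose $\bv^\perp$ as $V\oplus\R^{H^c}$, where $V=\R^H\cap\bv^\perp$, and condition on $(H,\bL,\bp,\bz)$. In the compression of $\bW$ to $\bv^\perp$, the blocks involving $\R^{H^c}$ retain their GOE law and are independent of the $V\times V$ block. That block is $\bO\bB\bO^t$, where $\bB$ is the compression of $\bL$ to $\bp^\perp$, and $\bO$ acts as a uniformly random isometry from $\bp^\perp$ to $V$.

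Now conjugate $\bL$ by an independent Haar matrix and delete the last row and column. Given only $(H,\bz)$, the result is a GOE matrix of order $K-1$. Form $\bB'$ by substituting its ordered eigenvalues for those of $\bB$ while keeping the eigenvectors of $\bB$. Both spectra interlace that of $\bL$, so $\|\bB-\bB'\|\le\gamma$. Given $(H,\bz)$, the matrix $\bO\bB'\bO^t$ is a GOE matrix on $V$. Use it in place of the $V\times V$ block, and supply a fresh GOE row and column in the direction $\bv$. The resulting matrix $\bG$ has the required properties. When $H$ is empty, set $|\mathcal N|=\gamma=0$ and draw $\bz$ and $\bG$ afresh.

Finally, define $\xi_i=|z_i|$ for $i\in H$ and $\xi_i=-|z_i|$ otherwise. The vector $\bxi$ is standard normal and independent of $\bG$. With absolute values taken entrywise, the vectors of Proposition \ref{band} are $\bu=|\bv|$ and $\bxi_-=|\bz'|$. Let $\mathcal B_1$ be the event that the conclusion of that proposition fails, and let $\mathcal B_2=\{\gamma>5s\}$. The spacing $\gamma$ is $2\sqrt2$-Lipschitz, and its median given $K$ is bounded by G4. Hence, each of these events has probability at most $Ce^{-s^2}$.

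\medskip\noindent
\emph{c) The cost of nearly correct signs.} Let $\mathcal A=\{\|\bz_-\|\le16\eta\sqrt n\}$. Its indicator is at most $\exp(256\delta n-\|\bz_-\|^2/\delta^2)$. Suppose $\mathcal E$ is an event such that the signs of $\bz$ are independent of the pair $(|\bz|,1_{\mathcal E})$. Average over the signs and apply the Cauchy--Schwarz inequality. Since $\E(1+e^{-z_1^2/\delta^2})^2\le1+3\delta$, this gives
\begin{eqnarray}
\Pr(\mathcal A\cap\mathcal E) \;\le\; 2^{-n}e^{256\delta n}\,\E\Big[1_{\mathcal E}\prod_{i=1}^n\big(1+e^{-z_i^2/\delta^2}\big)\Big] &\le& 2^{-n}e^{258\delta n}\Pr(\mathcal E)^{1/2}. \label{signs}
\end{eqnarray}
The bound applies to the sure event, to $\mathcal B_1$, which is determined by $(H,|\bz|,\bG)$, and to $\mathcal B_2$, which is determined by $\bL$.

\medskip\noindent
\emph{d) A deterministic implication.} Assume (\ref{good}), and let $\bx\in S$ satisfy $\res(\bx)\le\delta^6\sqrt n\le\eta\omega\sqrt n$. Put $\lambda=\bx^t\bW\bx$, and suppose $H$ is the support of $\bx$. Then $\|(\bW_H-\lambda\bI)\bx\|\le\eta\omega\sqrt n$. One of the windows contains $[\lambda-\omega\sqrt n,\lambda+\omega\sqrt n]$, and the component of $\bx$ along eigenvectors outside this window has norm at most $\eta$. Thus some $\bp\in\mathcal N$ gives $\|\bv-\bx\|\le3\eta$. Suppose this $\bp$ is chosen and $R\le2\sqrt n$. The definition of the residual and the bound on $\|\bW\|$ imply
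\begin{eqnarray}
\|\bv_-\|\le3\eta,\qquad \|\bz'_-\|\le10\eta\sqrt n,\qquad \|\bW\bv-\lambda\bv+\bz'\|\le19\eta\sqrt n. \label{near}
\end{eqnarray}
In particular, $\mathcal A$ occurs.

We claim that (\ref{conclusion}) holds unless $\mathcal B=\mathcal B_1\cup\mathcal B_2$ also occurs. Assume it does not, and let $\by\in S$ attain $\bar\mu$. Split $\by$ into its components along $\bv$ and orthogonal to $\bv$, and apply (\ref{near}) and (\ref{coupling}). Then replace $\bv$ by $\bu$ and $\bz'$ by $\bxi_-$. Because $\|\bv-\bu\|\le6\eta$, $\|\bz'-\bxi_-\|\le20\eta\sqrt n$, and each of $\|\bG\|$, $\|\bz'\|$, $|\lambda|$, and $\gamma$ is at most $6\sqrt n$, we obtain
\begin{eqnarray*}
\bar\mu &\le& q^2\lambda-2q\,\bxi_-^t\by+\by_\perp^t\bG\by_\perp+\gamma r^2+C\eta\sqrt n \\
&\le& q^2\lambda+r^2(\sqrt{2n}+Cs)-\frac{\sqrt n}{400}\,r^4+C\delta\sqrt n.
\end{eqnarray*}
The second line uses (\ref{bandbound}) and $\gamma\le5s$. Now write $\bar\mu=q^2\bar\mu+r^2\bar\mu$ and apply (\ref{good}) to the second term. The result is
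\begin{eqnarray*}
q^2(\bar\mu-\lambda) \;\le\; Csr^2-\frac{\sqrt n}{400}\,r^4+C\delta\sqrt n &\le& CA^2\delta\sqrt n-\frac{\sqrt n}{800}\,r^4.
\end{eqnarray*}
The left side is nonnegative, so $r^4\le CA^2\delta$. For small $\delta$ this forces $q^2\ge\frac12$, and therefore $\bar\mu-\lambda\le CA^2\delta\sqrt n$. Since also $\|\bx-\by\|\le3\eta+\sqrt2\,r$, the claim is proved.

\medskip\noindent
\emph{e) The probability of failure.} Let $\mathcal F$ be the event that (\ref{good}) holds but some $\bx$ with $\res(\bx)\le\delta^6\sqrt n$ violates the bounds just derived. Fix a matrix $\bW$ in $\mathcal F$ and such an $\bx$. The correct $H$ is drawn with probability $2^{-n}$. A correct $\bp$ is then drawn with probability at least $1/|\mathcal N|$, and $R\le2\sqrt n$ holds with probability at least $\frac12$. By step d), these choices force $\mathcal A\cap\mathcal B$. Because $\mathcal N$ is independent of $\bz$, inequalities (\ref{netsize}) and (\ref{signs}) give
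\begin{eqnarray*}
\Pr(\mathcal F) &\le& 2^{n+1}\,\E\big[|\mathcal N|\,1_{\mathcal A\cap\mathcal B}\big] \\
&\le& 2^{n+1}\big[\E|\mathcal N|^2\,\Pr(\mathcal A)\big]^{1/2}\Pr(\mathcal A\cap\mathcal B)^{1/2}
\;\le\; Ce^{C_0\delta n-s^2/4}.
\end{eqnarray*}
The absolute constant $C_0$ does not depend on $A$. The choice $A^2=4(C_0+1)$ proves the first assertion, and $\delta=n^{-1}\log n$ gives the second. \qed

\medskip
The contrast with formula (\ref{mean}) is sharp. By that formula and the symmetry of the GOE, the expected number of stationary points with positive value is exactly $n/2$. By Proposition \ref{collapse} with a small fixed $\delta$, together with (\ref{good}), the probability that even one exists is $O(e^{-cn})$. The mean is carried by exponentially rare matrices with exponentially many stationary points.

\section{Convergence}
\label{sec:convergence}

Since Proposition \ref{collapse} asks only for a small first-order residual, an algorithm needs no device for escaping saddle points. The usual descent estimate suffices.

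\begin{proposition} \label{algorithm}
On the event of Proposition \ref{collapse}, the following holds for every starting point and every selection of projections in (\ref{update}). If the penalty constants are nondecreasing and
\begin{eqnarray*}
\rho_0\;\ge\;36\,\delta^{-6}\sqrt n \qquad\text{and}\qquad \sum_{i=0}^{k-1}\frac{\sqrt n}{\rho_i} &\ge& 576\,\delta^{-12},
\end{eqnarray*}
then $\mu(\bM)\le\by_k^t\bM\by_k\le\mu(\bM)+C\delta\sqrt n$.
\end{proposition}
\noindent{\bf Proof:} Put $L=3\sqrt n$ and $\bM_i=\bM(\bI+\rho_i^{-1}\bM)^{-1}$. Since $\|\bM\|\le L$ and $\rho_i\ge4L$, the spectral decomposition shows that
\begin{eqnarray*}
\|\bM_i\|\le2L,\qquad \|\bM_i-\bM\|\le\frac{2L^2}{\rho_i},\qquad \|\bM_{i+1}-\bM_i\|\le\frac{4L^2}{\rho_i}-\frac{4L^2}{\rho_{i+1}}.
\end{eqnarray*}
The update reads $\bx_{i+1}=\by_i-\rho_i^{-1}\bM_i\by_i$. Let $\bd_i=\by_{i+1}-\by_i$. The point $\by_{i+1}$ is at least as close to $\bx_{i+1}$ as $\by_i$ is, and this amounts to $2\bd_i^t\bM_i\by_i\le-\rho_i\|\bd_i\|^2$. Hence the quantities $f_i=\by_i^t\bM_i\by_i+4L^2/\rho_i$ satisfy
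\begin{eqnarray*}
f_{i+1} \;\le\; f_i-\frac{\rho_i}2\|\bd_i\|^2 \qquad\text{and}\qquad |f_i| &\le& 3L.
\end{eqnarray*}
Summing gives $\sum_{i<k}\rho_i^{-1}(\rho_i\|\bd_i\|)^2\le12L$. By hypothesis, some $i<k$ then has $\rho_i\|\bd_i\|\le\frac14\delta^6\sqrt n$.

The projection $\by_{i+1}$ maximizes $\bx_{i+1}^t\by$ over $S$. The multiplier rule gives $\bx_{i+1}=\alpha\by_{i+1}-\bw$ for a scalar $\alpha$ and a vector $\bw\ge\bzero$ orthogonal to $\by_{i+1}$. Rearranging yields
\begin{eqnarray*}
\bM\by_{i+1}-\rho_i(1-\alpha)\by_{i+1}-\rho_i\bw &=& (\bM_i-\rho_i\bI)\bd_i+(\bM-\bM_i)\by_{i+1}.
\end{eqnarray*}
Thus $\res(\by_{i+1})\le2\rho_i\|\bd_i\|+2L^2/\rho_0\le\delta^6\sqrt n$, and Proposition \ref{collapse} applies to $\by_{i+1}$. It remains to note that
$\by_k^t\bM\by_k\le f_k\le f_{i+1}\le\by_{i+1}^t\bM\by_{i+1}+6L^2/\rho_0$. \qed

\medskip
With the constant penalty $36\delta^{-6}\sqrt n$, relative error $O(\delta)$ is reached in $O(\delta^{-18})$ iterations, regardless of the dimension. The choice $\delta=n^{-1}\log n$ gives absolute error $O(n^{-1/2}\log n)$ in polynomially many iterations. The value returned then obeys the same central limit theorem as the index. Any schedule with $\rho_k\uparrow\infty$ and $\sum_k\rho_k^{-1}=\infty$ eventually attains this accuracy too, since the proposition can be applied from a later iterate.

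\section{Examples}
\label{sec:examples}

\subsection{The Horn Matrix}

The Horn matrix of order $5$ has entries $-1$ on the edges of a five-cycle and entries $1$ elsewhere. Eleven of its principal submatrices have a negative eigenvalue. Five have order $3$ and spectrum $\{-1,2,2\}$, five have order $4$ and spectrum $\{1-\sqrt5,0,2,1+\sqrt5\}$, and the full matrix has two negative eigenvalues. Letting $t\uparrow0$ in (\ref{sandwich}) shows that between $11$ and $21$ of the $32$ signings fail to be copositive.

The true number is $20$. By the Motzkin--Straus theorem \cite{motzkin}, a signing is copositive exactly when its negative entries form a graph without triangles. Up to a global sign, a triangle appears when one vertex or two adjacent vertices are flipped, and not otherwise.

\subsection{Rank-One Matrices}

If $\bM=-\bv\bv^t$ for a unit vector $\bv$, then $\mu(\bD\bM\bD)=-\max\{T,1-T\}$, where $T=\|(\bD\bv)_+\|^2$ has the law of $\sum_{i\in H}v_i^2$. For $t<-\frac12$ the events $T\ge-t$ and $1-T\ge-t$ are disjoint, and each has probability $\Pr(\Lambda_1\le t)$. Since $\Lambda_2\ge0$, the upper bound in (\ref{sandwich}) is an equality. The spacing term therefore cannot be reduced in general.

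\subsection{Nonnegative Principal Components}

Let the $m\times n$ matrix $\bX$ have independent entries with a common symmetric subgaussian law of variance $1$, and let $m/n\to\alpha\in(\frac12,\infty)$. Signing preserves the laws of $\pm\bX^t\bX$. The edge universality theorems in \cite{feldheim} imply that the two largest singular values of the columns indexed by $H$ are $\sqrt m+\sqrt K+o_P(1)$, and that the two smallest are $\sqrt m-\sqrt K+o_P(1)$. The proof of Proposition \ref{clt} then shows that each of
\begin{eqnarray*}
\max_{\bx\in S}\|\bX\bx\|-\sqrt m-\sqrt{n/2} \qquad\text{and}\qquad \min_{\bx\in S}\|\bX\bx\|-\sqrt m+\sqrt{n/2}
\end{eqnarray*}
converges in distribution to $N(0,\frac18)$. The first limit supplies a null distribution for testing the presence of a nonnegative principal component.

\subsection{Random Symmetric Matrices}

Under the hypotheses of Proposition \ref{clt}, the probability that $\bM+(\sqrt{2n}+t)\bI$ is copositive tends to $\Pr(Z\le\sqrt2\,t)$ for a standard normal $Z$. The transition to copositivity thus takes place in a window of constant width.

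The unaccelerated trials in \cite{keys} report the values $-3.82$, $-5.47$, and $-7.96$ at $n=64$, $128$, and $256$. The scaling is not specified there. If the matrices were standard normal arrays symmetrized by averaging, and the reported loss is $\frac12\bx^t\bM\bx$, then Proposition \ref{clt} predicts $-4$, $-5.66$, and $-8$, each with standard deviation $0.25$.

\section{Discussion}
\label{sec:discussion}

On a Gaussian matrix, a copositivity screen that runs to stationarity has essentially one possible answer. That answer is the index, and its fluctuations are those of a binomial count. None of this conflicts with the apparent hardness of certification \cite{bandeira}. Our guarantee holds with high probability, but it supplies no proof of near optimality for the particular matrix at hand.

The results have definite limits. We have not shown that the algorithm finds the exact global minimum, nor that the width $n^{-1/2}\log n$ is best possible. The exponents in Proposition \ref{algorithm} come from a crude net and should not guide the choice of tuning constants. The schedule $\rho_k=1.2^k$ used in \cite{keys} grows too fast to meet the hypotheses of that proposition, and Nesterov acceleration is not covered.

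Two extensions seem worth pursuing. The law of the index is universal among the Wigner matrices of Proposition \ref{clt}, but our proof of the collapse uses rotational invariance. Invariance under signing alone is not enough, since every diagonal entry of a diagonal matrix is a Pareto eigenvalue. It would be good to know whether the Pareto spectrum of a matrix of random signs collapses as well. Second, the binomial law of $K$ is the distribution of the conic intrinsic volumes of the orthant. One may ask whether inequality (\ref{sandwich}) persists for a randomly rotated convex cone when $\R^H$ is replaced by a random subspace whose dimension follows the intrinsic volumes of that cone.

\end{document}
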